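# When Can Convex Recovery Exploit Refractoriness? A Sharp Threshold for Spike Trains

Claude

*Autonomous unpublished manuscript*

***Abstract*—Spike trains with a refractory period Δ have exponentially fewer supports than ordinary sparse signals of the same density. We ask whether any convex regularizer can use this fact to recover them from fewer measurements than $\ell_1$ minimization needs. We consider noiseless Gaussian measurements of length-$N$ trains with at most $\rho N$ spikes, with $\rho$ and $\Delta\ge2$ fixed and $N$ large. The regularizer is chosen before the matrix is drawn, and is judged by the location of its phase transition at the worst signal in the model.**

**The answer changes at a critical density $\rho_c(\Delta)$, which we determine exactly. Below $\rho_c$, no convex function improves on the Donoho–Tanner transition by more than a constant number of measurements. Above $\rho_c$, an explicit linear program saves a small positive fraction of the measurements, whatever the spike amplitudes. The critical density lies strictly between $1/(2\Delta-1)$ and $1/\Delta$, and $\Delta\rho_c=1-(2+o(1))/\sqrt{\pi\ln\Delta}$ as $\Delta\to\infty$.**

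## I. Introduction

In compressive sensing, a signal $x\in\mathbb R^N$ is reconstructed from $M<N$ linear measurements $\Phi x$. The standard decoder returns the consistent signal of least $\ell_1$ norm. For Gaussian $\Phi$ its behavior is known precisely. A signal with $\rho N$ nonzero entries is recovered once $M$ passes $N\psi(\rho)$, where $\psi$ is the Donoho–Tanner curve [3–6].

Structured sparsity models restrict the support of $x$ in order to lower this number [2]. Hegde, Duarte and Cevher [1] proposed such a model for neuronal spike trains, in which any two spikes are at least $\Delta$ samples apart. They counted its supports, showed that projection onto the model is a linear program, and placed that projection inside a greedy recovery algorithm.

Since the projection has an exact convex formulation, one might expect a convex penalty to exploit refractoriness during recovery as well. Several penalties have been designed to make coefficients repel each other [9–11]. In this paper we consider all possible penalties at once and ask: *at which firing rates does some convex regularizer need fewer measurements than the $\ell_1$ norm?*

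Let $g_t$, $t\in\mathbb Z$, be independent standard normal variables. Let $\tau_c$ be the solution of

$$
\tau=\mathbb E\max_{W\ni0}\sum_{t\in W\setminus\{0\}}(|g_t|-\tau)_+ ,
$$

where $W$ ranges over intervals of $\Delta$ consecutive integers. Let $\rho_c$ be the density at which $\tau_c$ is the minimax threshold for soft thresholding.

We prove that, in the worst case over the model, some convex regularizer chosen independently of $\Phi$ lowers the Gaussian phase transition by a positive fraction *if and only if* $\rho>\rho_c$. For $\rho<\rho_c$ the possible saving stays bounded as $N\to\infty$, even if the decoder is told that all spikes have nearly the same magnitude. Moreover, $\Delta\rho_c\to1$ as $\Delta\to\infty$. A long refractory period is therefore useful to a convex program only when the neuron fires at nearly its maximal rate.

Section II reviews the model, the theory of Gaussian phase transitions, and earlier work. Section III proves the threshold theorem. Section IV gives examples, and Section V discusses what remains open.

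## II. Background

### A. The spike train model

Fix $\Delta\ge2$. A *window* is the intersection of $\{1,\dots,N\}$ with an interval of $\Delta$ consecutive integers. We write $\mathbf 1_S$ for the indicator vector of a set $S$, $e_t$ for a coordinate vector, and $\|\cdot\|$ for the $\ell_2$ norm.

*Definition 1:* [1] For $1\le r<\Delta$, the $(K,\Delta,r)$-model consists of the signals with at most $K$ nonzero entries (spikes), at most $r$ of which lie in any window. We denote the $(K,\Delta,1)$-model by $\mathcal M_K$.

We will use the polytope

$$
P=\Big\{p\in[0,1]^N:\ \sum_t p_t=K,\ \ \sum_{t\in W}p_t\le r\text{ for all windows }W\Big\}. \tag{1}
$$

Its constraint matrix is an interval matrix, hence totally unimodular [15]. Its vertices are therefore the indicators of the permitted supports of size $K$. This is the observation behind the projection algorithm of [1].

### B. Convex recovery from Gaussian measurements

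Given a convex function $f$, consider the program

$$
\text{minimize } f(z)\quad\text{subject to}\quad \Phi z=\Phi x. \tag{2}
$$

It *succeeds* if $x$ is its unique solution. The descent cone $D(f,x)$ is the set of $v$ such that $f(x+\lambda v)\le f(x)$ for some $\lambda>0$. With $g$ standard normal in $\mathbb R^N$, the *statistical dimension* of this cone is

$$
\delta(f,x)=\mathbb E\sup_{v\in D(f,x)}J(v),\qquad J(v)=\|g\|^2-\|g-v\|^2. \tag{3}
$$

This number locates the phase transition of (2).

*Fact 1:* [4, Theorem II] Let $f$ be proper and convex, let $x$ be fixed, and let $\Phi\in\mathbb R^{M\times N}$ have independent standard normal entries. Put $a=\sqrt{8N\ln(4/\epsilon)}$ with $0<\epsilon<1$. Then (2) succeeds with probability at most $\epsilon$ if $M\le\delta(f,x)-a$, and with probability at least $1-\epsilon$ if $M\ge\delta(f,x)+a$.

*Definition 2:* The *convex sampling number* of the spike train model is

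$$
M^*(N,K)=\inf_f\ \sup_{x\in\mathcal M_K}\delta(f,x),
$$

where the infimum is over all convex $f:\mathbb R^N\to\mathbb R$.

Upper bounds come from subgradients [4–6]. If $y$ is a nonnegative multiple of an element of $\partial f(x)$, then $\langle y,v\rangle\le0$ on $D(f,x)$. Hence $J(v)\le2\langle g-y,v\rangle-\|v\|^2\le\|g-y\|^2$ there. Letting $y$ depend on $g$ gives

$$
\delta(f,x)\le\mathbb E\|g-y(g)\|^2. \tag{4}
$$

For a threshold $\tau>0$, write $\xi_t=(|g_t|-\tau)_+$ and $\mu=\mu(\tau)=\mathbb E\xi_t$. The Donoho–Tanner curve is

$$
\psi(\rho)=\inf_{\tau>0}\big\{\rho(1+\tau^2)+(1-\rho)\,\mathbb E\xi_t^2\big\}.
$$

It is concave, with $\psi(0)=0$ and $\psi\le1$. For $0<\rho<1$, the minimizer $\tau(\rho)$ is determined by

$$
\rho\tau=(1-\rho)\mu(\tau), \tag{5}
$$

and is strictly decreasing in $\rho$.

For $x\ge0$ with support $S$, define the *soft thresholding error* $b$ by

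$$
b_s=g_s-\tau\quad(s\in S),\qquad b_t=\operatorname{sign}(g_t)\,\xi_t\quad(t\notin S). \tag{6}
$$

Then $(g-b)/\tau$ is a subgradient of the $\ell_1$ norm at $x$. If $\tau=\tau(\rho)$ and $|S|=k\le\rho N$, then, since $\mathbb E\xi_t^2\le1$,

$$
\mathbb E\|b\|^2=k(1+\tau^2)+(N-k)\,\mathbb E\xi_t^2\le N\psi(\rho)-(\rho N-k)\tau^2, \tag{7}
$$

with equality when $k=\rho N$. In particular, (4) and sign symmetry give $M^*(N,\lfloor\rho N\rfloor)\le N\psi(\rho)$.

### C. Convex recovery using structured sparsity

The paper [1] counts $\binom{N-(K-1)(\Delta-1)}{K}$ supports of size $K$ and derives a sampling bound of order $K\log(N/K-\Delta)$. Foucart, Minner and Needham [7] study lower bounds for robust uniform recovery. They conclude that sparsity and separation together bring no saving in order over the better of the two alone. Mądry, Mitrović and Schmidt [8] compute the projection in nearly linear time. The sampling bounds in these works hold up to constant factors, so they cannot compare decoders at a fixed density.

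Convex penalties for repulsive structure include the exclusive lasso [9] and the relaxations of Obozinski and Bach [10]. Closest to our setting, El Halabi and Cevher [11] use total unimodularity to compute convex envelopes for dispersive models such as that of [1].

Three lines of work study the limits of convex penalties.

- Oymak et al. [12] give lower bounds, up to constant factors, for combinations of norms that each promote one structure.
- Celentano and Montanari [13] give precise asymptotic lower bounds for permutation-invariant penalties. Such penalties cannot see the spacing of spikes.
- Traonmilin, Gribonval and Vaiter [14] ask for the best convex regularizer for a given model, and mention the worst-case statistical dimension as a possible criterion. They prove that $\ell_1$ is optimal for ordinary sparsity under criteria based on the restricted isometry property.

Like [14], we test an arbitrary regularizer on sparse vectors with entries of equal magnitude. Our lower bound assumes no symmetry of $f$ and is exact up to an additive constant. For $r=1$, it also stops at exactly the right density.

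## III. A threshold for convex recovery of spike trains

The idea is as follows. The error vector $b$ removes an average mass $\tau$ from each spike and scatters it over the other locations. Suppose that $\tau$ exceeds the expected mass landing in the heaviest window through a spike. Then, after an adjustment of the amplitudes, $b$ is a mixture of legal rearrangements of the train, and no convex function can penalize it at every train. In the opposite case, a penalty on the heaviest window detects the error.

### A. Ingredient 1: the critical density

Extend $(\xi_t)$ to an i.i.d. sequence on $\mathbb Z$ and put

$$
Q(\tau)=\mathbb E\max_{W\ni0}\sum_{t\in W\setminus\{0\}}\xi_t ,
$$

where $W$ ranges over intervals of $\Delta$ integers. The function $Q$ is positive, continuous and decreasing, so $Q(\tau)=\tau$ has a unique solution $\tau_c$.

*Definition 3:* The *critical density* is $\rho_c=\mu(\tau_c)/(\tau_c+\mu(\tau_c))$.

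By (5), $\tau(\rho_c)=\tau_c$. Thus $Q(\tau(\rho))<\tau(\rho)$ for $\rho<\rho_c$, and the reverse strict inequality holds for $\rho>\rho_c$.

*Theorem 1:* For every $\Delta\ge2$ we have $1/(2\Delta-1)<\rho_c<1/\Delta$. As $\Delta\to\infty$,

$$
1-\Delta\rho_c\sim\frac{2}{\sqrt{\pi\ln\Delta}}.
$$

*Proof:* Slide the interval $\{-\Delta+1,\dots,0\}$ to the right by $j<\Delta$ steps. The sum in the definition of $Q$ changes by

$$
Z_j=\sum_{i=1}^j(\xi_i-\xi_{i-\Delta}),
$$

which is a random walk with independent symmetric steps. Hence $Q=(\Delta-1)\mu+R$, where $R=\mathbb E\max_{0\le j<\Delta}Z_j$. At $\tau=\tau_c$ this gives

$$
\frac1{\rho_c}=\Delta+\frac R\mu,\qquad 1-\Delta\rho_c=\frac{R}{\tau_c+\mu}. \tag{8}
$$

We have $0\le\max_jZ_j\le\sum_{i=1}^{\Delta-1}\xi_i$, and each inequality is strict with positive probability. So $0<R<(\Delta-1)\mu$, which proves the first claim.

It also follows that $\Delta-1<\tau_c/\mu<2(\Delta-1)$, so $\tau_c\to\infty$ with $\Delta$. If $\varphi$ is the standard normal density, then

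$$
\mathbb E\xi_t^k=2\varphi(\tau)\int_0^\infty y^ke^{-\tau y-y^2/2}\,dy\sim\frac{2\,k!\,\varphi(\tau)}{\tau^{k+1}}\qquad(\tau\to\infty).
$$

Therefore $\tau_c\sim\sqrt{2\ln\Delta}$ and $\operatorname{Var}Z_{\Delta-1}\sim4(\Delta-1)\mu/\tau_c$. This variance is bounded, so Doob's inequality bounds $\max_jZ_j$ in $L^2$. In particular $R=O(1)$. It follows that $(\Delta-1)\mu/\tau_c\to1$ and $\operatorname{Var}Z_{\Delta-1}\to4$.

Lyapunov's condition holds, because $\Delta\,\mathbb E\xi_t^3=O(1/\tau_c)\to0$. By the invariance principle [18], the walk converges to twice a standard Brownian motion on $[0,1]$. The $L^2$ bound gives convergence of the expected maximum, so $R\to2\sqrt{2/\pi}$. Substituting into (8) completes the proof. □

### B. Ingredient 2: a lower bound for every convex regularizer

The lower bound holds for every $r$, and it allows $f$ to include convex constraints.

*Theorem 2:* Let $1\le r<\Delta$ and $0<\rho<1$ satisfy $Q(\tau(\rho))<r\,\tau(\rho)$. There are constants $C$ and $N_0$, depending only on $\rho,\Delta,r$, with the following property.

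Let $N\ge N_0$, $K=\lfloor\rho N\rfloor$ and $0<\varepsilon<1$. Let $f:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be convex, and finite at all signals of the $(K,\Delta,r)$-model with $\|x\|_\infty\le1+\varepsilon$. Then the model contains a signal $x$ with exactly $K$ spikes, all of magnitude between $1-\varepsilon$ and $1+\varepsilon$, such that

$$
\delta(f,x)\ge N\psi(\rho)-C.
$$

*Proof:* We proceed in four steps.

*Step 1: choosing the support.* Since $r\tau>Q\ge(\Delta-r)\mu$ at $\tau=\tau(\rho)$, equation (5) gives $\rho<r/\Delta$. Thus $r\lfloor N/\Delta\rfloor\ge K$ for large $N$. Any union of $r$ residue classes modulo $\Delta$ obeys the window constraints, so every location belongs to a permitted support of size $K$.

Let $\mathcal F$ be the finite set of model signals with exactly $K$ spikes, each equal to $\pm1$, and let $B$ be its convex hull. The set $B$ is symmetric, and averaging over signs shows that it contains every $\pm e_t$. So $0$ is interior to $B$. The function $f$ is finite on $(1+\varepsilon)B$, which is a neighborhood of $B$.

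Choose a maximizer of $f$ on $\mathcal F$; it also maximizes $f$ on $B$. After changing the signs of some coordinates, we may assume that it is $\mathbf 1_S$.

Suppose $f(\mathbf 1_S)=f(0)$. Since $f(z)+f(-z)\ge2f(0)$, the function $f$ is then constant on $B$. At the interior point $x=(1-\varepsilon)\mathbf 1_S$ we get $\delta(f,x)=N$, and we are done. From now on, assume $f(\mathbf 1_S)>f(0)$.

*Step 2: an inequality for subgradients.* For $v\in\mathbb R^N$ and $s\in S$, define

$$
\ell(v)=\sum_{s\in S}v_s+\sum_{t\notin S}|v_t|,\qquad X_s(v)=v_s+\frac1r\max_{W\ni s}\sum_{t\in W\setminus S}|v_t|.
$$

For a nonnegative vector $w$ supported on $S$, put

$$
V_w=\Big\{v:\ \ell(v)=0,\ \ \sum_{s\in S}X_s(v)\le0,\ \ \sum_{s\in S}w_sX_s(v)\le0\Big\}.
$$

Let $u\in\partial f(\mathbf 1_S)$, let $s_*$ minimize $u_s$ over $S$, and set $w_s=u_s-u_{s_*}$. We claim that

$$
\langle u,v\rangle\le0\quad\text{for all }v\in V_w. \tag{9}
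$$

Given $v\in V_w$, set

$$
v'=v-\sum_{s\in S}X_s(v)\,(e_s-e_{s_*}).
$$

Then $\ell(v')=0$, $X_s(v')=0$ for $s\ne s_*$, and $X_{s_*}(v')=\sum_sX_s(v)\le0$.

For small $\lambda>0$, let $p$ be the entrywise absolute value of $\mathbf 1_S+\lambda v'$. We check that $p$ lies in the polytope (1).

- Its entries sum to $K+\lambda\ell(v')=K$.
- Its entries are at most $1$, since $v'_s\le X_s(v')\le0$ on $S$.
- A window with fewer than $r$ points of $S$ has sum at most $r-1+O(\lambda)$.
- A window $W$ with $r$ points of $S$ has sum at most $r+\lambda\sum_{s\in W\cap S}X_s(v')\le r$.

So $p$ is a convex combination of indicators of permitted supports of size $K$. Restoring the signs shows that $\mathbf 1_S+\lambda v'\in B$. Hence

$$
\lambda\langle u,v'\rangle\le f(\mathbf 1_S+\lambda v')-f(\mathbf 1_S)\le0.
$$

Since $\langle u,v\rangle=\langle u,v'\rangle+\sum_sw_sX_s(v)$, claim (9) follows.

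*Step 3: choosing the amplitudes.* Different subgradients at $\mathbf 1_S$ may give different vectors $w$. We perturb the amplitudes so that only one of them matters, using standard facts on convex functions [16, Sections 23–25].

The restriction of $f$ to the signals supported on $S$ is differentiable almost everywhere near $\mathbf 1_S$. Choose points of differentiability $x_n\to\mathbf 1_S$. The subgradients of $f$ are bounded near $\mathbf 1_S$. After passing to a subsequence, the gradients of the restriction at $x_n$ therefore converge to some $a\in\mathbb R^S$. Put $w_s=a_s-\min_{s'\in S}a_{s'}$.

Fix $v\in V_w$ and $\sigma>0$, and let $v_\sigma=v-\sigma\mathbf 1_S$. The directional derivative $f'(x_n;v_\sigma)$ equals $\langle u_n,v_\sigma\rangle$ for some $u_n\in\partial f(x_n)$. On $S$, the vector $u_n$ agrees with the gradient of the restriction. So every limit point $u$ of $(u_n)$ belongs to $\partial f(\mathbf 1_S)$ and agrees with $a$ on $S$. By (9),

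$$
\langle u,v_\sigma\rangle\le-\sigma\langle u,\mathbf 1_S\rangle\le-\sigma\big(f(\mathbf 1_S)-f(0)\big)<0.
$$

Thus $v_\sigma\in D(f,x_n)$ for all large $n$. Letting $\sigma\to0$ shows that, for every $g$,

$$
\liminf_n\sup_{v\in D(f,x_n)}J(v)\ge\sup_{v\in V_w}J(v).
$$

These suprema are nonnegative, so Fatou's lemma gives

$$
\liminf_n\delta(f,x_n)\ge\mathbb E\sup_{v\in V_w}J(v). \tag{10}
$$

*Step 4: the soft thresholding error nearly lies in $V_w$.* We may assume $\|w\|=1$. Indeed, rescaling $w$ does not change $V_w$, and neither does replacing $w=0$ by $\mathbf 1_S/\sqrt K$.

Define $b$ by (6) with $\tau=\tau(K/N)\ge\tau(\rho)$. Write $\ell=\ell(b)$ and $X=(X_s(b))_{s\in S}$. By (5), (7) and the monotonicity of $Q$,

$$
\mathbb E\ell=0,\qquad\mathbb E\|b\|^2=N\psi(K/N),\qquad\mathbb EX_s\le-\tau+\frac{Q(\tau)}r\le-\gamma,
$$

where $\gamma=\tau(\rho)-Q(\tau(\rho))/r>0$. We correct $b$ on $S$ by setting

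$$
\zeta=\langle w,X-\mathbb EX\rangle,\qquad\theta=\frac{\ell-\zeta\|w\|_1}K,\qquad q=\zeta w+\theta\mathbf 1_S,\qquad v=b-q.
$$

The entries of $q$ sum to $\ell$. Consequently $\ell(v)=0$ and $\sum_sX_s(v)=\sum_sX_s-\ell$. Also,

$$
\sum_sw_sX_s(v)=\langle w,\mathbb EX\rangle-\theta\|w\|_1\le-(\gamma+\theta)\|w\|_1 .
$$

So $v\in V_w$ on the event

$$
E=\Big\{\theta\ge-\gamma\ \text{ and }\ \sum_sX_s-\ell\le0\Big\}.
$$

By (6), $\langle g-b,b\rangle=\tau\ell=\langle g-b,q\rangle$. Expanding the squares in $J$ gives the identity

$$
J(v)=\|b\|^2-\|q\|^2.
$$

Off $E$ we use $0\in V_w$ instead. Since $J\le\|g\|^2$,

$$
\mathbb E\sup_{V_w}J\ \ge\ N\psi(K/N)-\mathbb E\|q\|^2-\mathbb E\big[\|g\|^2\mathbf 1_{E^c}\big]. \tag{11}
$$

To bound the last two terms, recall that a $\Lambda$-Lipschitz function of $g$ has variance at most $\Lambda^2$, and exceeds its mean by $y$ with probability at most $e^{-y^2/(2\Lambda^2)}$ [17].

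The variable $X_s$ is a $\sqrt\Delta$-Lipschitz function of the coordinates that share a window with $s$. Each coordinate shares a window with at most $2r$ points of $S$. So the map $g\mapsto X$ is $\sqrt{2r\Delta}$-Lipschitz, and so is $\zeta$. The variable $\ell$ is $\sqrt N$-Lipschitz. Hence both $\theta$ and $(\sum_sX_s-\ell)/K$ have Lipschitz constant at most

$$
\frac{\sqrt N+\sqrt{2r\Delta K}}{K}=O(N^{-1/2}).
$$

The variables $\zeta$ and $\theta$ have mean zero, and $(\sum_sX_s-\ell)/K$ has mean at most $-\gamma$. It follows that

$$
\mathbb E\|q\|^2\le2\,\mathbb E\zeta^2+2K\,\mathbb E\theta^2=O(1),\qquad\mathbb P(E^c)\le2e^{-\Omega(N)},
$$

with constants depending only on $\rho,\Delta,r$. By Cauchy–Schwarz, the last term of (11) is at most $(N+1)\sqrt{\mathbb P(E^c)}=O(1)$.

Finally, concavity gives $N\psi(K/N)\ge(K/\rho)\psi(\rho)\ge N\psi(\rho)-1/\rho$. By (10) and (11), the signal $x_n$ has the required properties for large $n$. □

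### C. Ingredient 3: a norm that improves on $\ell_1$

Now let $r=1$ and $\rho_c<\rho\le1/\Delta$. Put $\tau=\tau(\rho)$, $\mu=\mu(\tau)$ and $Q=Q(\tau)$, so that $Q>\tau$ and $Q>\mu$.

We cut the time axis into segments and penalize the heaviest window in each. A spike near the end of a segment loses some of its windows, and an unfavorable signal could place every large spike there. A taper compensates for this loss. Set

$$
\alpha=\frac{\ln(Q/\tau)}{2\Delta^2},\qquad L=\Delta+\Big\lceil\frac{\ln(Q/\mu)}{2\alpha}\Big\rceil,\qquad\beta=\big(\sqrt{Q\tau}-\tau\big)e^{-\alpha L^2}.
$$

Divide $\{1,\dots,N\}$ into consecutive *segments* of length $2L+1$, leaving at most $2L$ locations unused. For $t$ in a segment with center $o$, let $\kappa_t=e^{-\alpha(t-o)^2}$. Our regularizer is

$$
f_\star(z)=\|z\|_1+\frac{\beta}{\tau\Delta}\,h(z),\qquad h(z)=\sum_{\text{segments }I}\ \max_W\sum_{t\in W\cap I}\kappa_t|z_t|. \tag{12}
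$$

This is a norm. With $f=f_\star$, the program (2) is a linear program with $O(N)$ variables and constraints.

*Lemma 1:* For every segment $I$ and every $s\in I$,

$$
\mathbb E\max_{W\ni s}\sum_{t\in(W\cap I)\setminus\{s\}}\kappa_t\xi_t\ \ge\ \sqrt{Q\tau}\,\kappa_s .
$$

*Proof:* Measure locations from the center of $I$. First suppose $|s|\le L-\Delta$. Every window through $s$ then lies in $I$ and has full length. For $|d|<\Delta$,

$$
\kappa_{s+d}\ge\kappa_s\,e^{-\alpha\Delta^2}e^{-2\alpha sd}.
$$

The function

$$
G(y)=\mathbb E\max_{W\ni0}\sum_{d\in W\setminus\{0\}}e^{yd}\xi_d
$$

is convex, and it is even by reflection. So $G(y)\ge G(0)=Q$ for all $y$. The expectation in the lemma is therefore at least $\kappa_se^{-\alpha\Delta^2}Q=\sqrt{Q\tau}\,\kappa_s$.

Next suppose $|s|>L-\Delta$. Let $t$ be the neighbor of $s$ on the side of the center. Some window contains both $s$ and $t$, and

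$$
\kappa_t/\kappa_s=e^{\alpha(2|s|-1)}\ge e^{2\alpha(L-\Delta)}\ge Q/\mu.
$$

The single term $\kappa_t\xi_t$ already has expectation at least $Q\kappa_s\ge\sqrt{Q\tau}\,\kappa_s$. □

*Theorem 3:* Let $\rho_c<\rho\le1/\Delta$. There is a constant $c=c(\rho,\Delta)>0$ such that, for all sufficiently large $N$ and every $x\in\mathcal M_{\lfloor\rho N\rfloor}$,

$$
\delta(f_\star,x)\le N(\psi(\rho)-c).
$$

*Proof:* By sign symmetry, assume $x\ge0$. Let $S$ be its support, let $k=|S|$, and let $n$ be the number of segments that meet $S$. Then $n\ge k/(2L+1)-1$.

In each such segment $I$, choose a spike $s$ maximizing $\kappa_sx_s$. A window contains at most one spike, so *every* window through $s$ attains the maximum for $I$ in (12) at $z=x$. We may therefore choose among these windows after seeing $g$. Let $W$ be one that attains the maximum in Lemma 1, and put

$$
u_s=\kappa_s,\qquad u_t=\kappa_t\operatorname{sign}(g_t)\quad\text{for }t\in(W\cap I)\setminus\{s\}.
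$$

Do this in all $n$ segments, and set the other entries of $u$ to zero.

We have $\langle u,z\rangle\le h(z)$ for all $z$, with equality at $z=x$. So $u\in\partial h(x)$. Also $\|u\|^2\le n\Delta$. With $b$ as in (6), Lemma 1 shows that each of the $n$ segments contributes at least $(\sqrt{Q\tau}-\tau)\kappa_s\ge\beta$ to $\mathbb E\langle b,u\rangle$.

The vector $y=g-b+(\beta/\Delta)u$ belongs to $\tau\,\partial f_\star(x)$. By (4) and (7),

$$
\begin{aligned}
\delta(f_\star,x)&\le\mathbb E\Big\|b-\frac\beta\Delta u\Big\|^2\le\mathbb E\|b\|^2-\frac{n\beta^2}\Delta\\
&\le N\psi(\rho)-(\rho N-k)\tau^2-\frac{k\beta^2}{\Delta(2L+1)}+\frac{\beta^2}\Delta .
\end{aligned}
$$

The theorem follows with $c=\frac\rho2\min\big\{\tau^2,\ \frac{\beta^2}{\Delta(2L+1)}\big\}$. □

### D. The threshold theorem

Combining the three ingredients gives our main result.

*Theorem 4:* Fix $\Delta\ge2$ and $0<\rho\le1/\Delta$, and write $M^*=M^*(N,\lfloor\rho N\rfloor)$. As $N\to\infty$:

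1. If $\rho<\rho_c$, then $M^*=N\psi(\rho)-O(1)$.
2. If $\rho=\rho_c$, then $M^*=N\psi(\rho)-o(N)$.
3. If $\rho>\rho_c$, then $N\psi(\rho_c)-o(N)\le M^*\le N(\psi(\rho)-c)$ for some $c=c(\rho,\Delta)>0$.

*Proof:* We saw in Section II-B that $M^*\le N\psi(\rho)$. Theorem 2 with $r=1$ gives the lower bound in part 1.

The number $M^*(N,K)$ is nondecreasing in $K$. So for $\rho\ge\rho_c$, part 1 gives $\liminf M^*/N\ge\psi(\rho')$ for every $\rho'<\rho_c$. Continuity of $\psi$ yields the lower bounds in parts 2 and 3. The upper bound in part 3 is Theorem 3. □

Fact 1 translates this into a statement about recovery. Below $\rho_c$, every convex regularizer fails with probability tending to one on some fixed spike train whenever $(N\psi(\rho)-M)/\sqrt N\to\infty$. Above $\rho_c$, the norm $f_\star$ recovers any fixed train in the model with probability tending to one from $\lceil N(\psi(\rho)-c/2)\rceil$ measurements.

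The theorem also limits the saving above the threshold. For $\rho\ge\rho_c$, concavity gives $\psi(\rho_c)/\psi(\rho)\ge\rho_c/\rho\ge\Delta\rho_c$. So at any density, the asymptotic fraction of measurements saved is at most $1-\Delta\rho_c\sim2/\sqrt{\pi\ln\Delta}$. This uses the fact that $\mathcal M_K$ contains trains with fewer than $K$ spikes. Near maximal density, such trains need not extend to any of the $K$-element supports counted in [1].

## IV. Examples

*The shortest refractory period.* For $\Delta=2$, the maximum defining $Q$ is over two single terms. With $T(y)=\mathbb P(g_0>y)$,

$$
Q(\tau)=4\int_\tau^\infty T(y)\big(1-T(y)\big)\,dy.
$$

Solving $Q(\tau)=\tau$ numerically gives $\tau_c\approx0.584$ and $\rho_c\approx0.372$. Forbidding adjacent spikes thus begins to help a convex program at about 74% of the maximal firing rate.

*A simple test.* By Theorem 1, every density with $N/K\ge2\Delta-1$ is subcritical. This includes the density given by $N=1024$, $K=50$, $\Delta=10$, the parameters in the caption of Fig. 2 of [1].

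*Disjoint windows.* Suppose that $\Delta$ divides $N$, and replace the sliding windows by a fixed partition into intervals of length $\Delta$, each allowed at most one spike. This is the structure that the exclusive lasso promotes [9, 10].

The proof of Theorem 2 applies unchanged, with $(\Delta-1)\mu$ in place of $Q$, because each spike now lies in a single window. By (5), the hypothesis $(\Delta-1)\mu<\tau$ is equivalent to $\rho<1/\Delta$. In this model, no convex regularizer saves more than $O(1)$ measurements in the worst case at any fixed density below the maximum. The gain in Theorem 3 therefore depends on the overlap of the windows.

## V. Discussion

We have determined the firing rates at which a convex regularizer can use refractoriness to improve the worst-case Gaussian phase transition. Total unimodularity plays two roles in this model. In [1], it makes projection tractable. Here, it shows that the errors of $\ell_1$ minimization are mixtures of legal rearrangements, which is why convex recovery gains nothing at subcritical densities.

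Several questions remain open.

- The constant $c$ in Theorem 3 is very small. The norm $f_\star$ serves to locate the threshold, and we do not know the asymptotic value of $M^*/N$ above it.
- For $r\ge2$, Theorem 2 gives a range of densities with no gain, but we have no matching converse.
- The hard signal in Theorem 2 depends on the regularizer. For a random train generated by a refractory Poisson neuron, a gain might begin at a lower density.

Our lower bound concerns programs of the form (2) with $f$ fixed in advance. It does not restrict the greedy algorithm of [1], or methods that adapt the penalty to the matrix or to the measurements.
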